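\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Ltr}{L_{\mathrm{tr}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rk}{rk}

\title{\textbf{Backward Tubes and the Sharp Tail of\\ Average-Case Stability:\\
A Bernstein Inequality for Leave-One-Out Estimates}}
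\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal high-probability bounds for stable learning algorithms assume that no
training point has much influence. Bagging and nearest-neighbour rules offer
only \emph{average-case} stability: on every data set, few points have much
influence. We determine what this weaker property gives at high confidence.
Suppose that the sorted effects of deleting one point on a bounded loss are
dominated by a sequence with mean $\gamma_1$ and root mean square $\gamma_2$,
at sample sizes from $n/2$ to $n$. Then, with probability $1-\delta$, the
leave-one-out estimate differs from the risk by
\[
 O\Bigl(\sqrt{(\gamma_2^2+1/n)\log(4/\delta)}+\gamma_1\log(4/\delta)\Bigr).
\]
If the effects are measured uniformly over test points, $\gamma_2$ drops out
and the bound also holds for the training error. The optimal uniform-stability
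bound therefore survives when the largest effect is replaced by the mean
$\gamma_1$. We prove matching lower bounds for the stability classes of Soloff,
Barber and Willett and for power-law profiles of every order $q>1$. A
counterexample shows that stability at a bounded number of sample sizes gives
no exponential tail. The proof shows that one tube, with radius of the order of
the summed drift bounds for random deletions, contains all deletion orders at once. Applications
include exponential bounds for the out-of-bag error of subbagging with any
bounded base learner and any Lipschitz loss.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning algorithm is stable if removing a training point changes its loss
only slightly. Since \citet{rogers1978} and \citet{devroye1979}, stability has
been used to show that the leave-one-out estimate $\hat L$ is close to the risk
$L$ of the trained predictor. \citet{bousquet2002} obtained polynomial tails
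from stability in the mean, and exponential tails from \emph{uniform}
stability, which bounds the effect of every deletion. \citet{abou2019} single
out this dichotomy as a gap in the theory. The gap matters more now that
\citet{soloff2024a} have proved that bagging makes any bounded learner stable.
Their guarantee is that, for every data set and test point, at most a fraction
$\eta$ of the deletions have an effect above $\gamma$. The remaining effects
can be of order one. \emph{Does such average-case stability imply exponential
concentration, and at what rate?}

A full answer should depend on the confidence level only through
$\log(1/\delta)$, tolerate influential points on every data set, and contain
the optimal result for uniform stability. The available tools do not meet these
demands together. For $\gamma$-uniformly stable algorithms,
\citet{feldman2019} and \citet{bousquet2020} came within logarithmic factors of
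\begin{equation}
 \gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}.
 \label{eq:uniform}
\end{equation}
\citet{nguyen2026} removed the last factor $\log n$, and
\citet{dewasurendra2026} supplied the lower bound. But one influential point
makes \eqref{eq:uniform} vacuous. Almost-everywhere and $L_p$ stability
\citep{kutin2002,abou2019,yuan2023} allow large effects only if they are very
rare. If one deletion in $n$ has effect one, the $L_p$ stability coefficient is
at least $n^{-1/p}$, which is already constant at $p=\log n$. Second-moment
arguments \citep{kale2011,bayle2020} tolerate influential points and give a
deviation of order $\sqrt{(\gamma^2+\eta+1/n)/\delta}$. We know of no published
exponential bound for the whole class of \citet{soloff2024a}.

Our setting resembles the one in which \citet{chang2026} studies the hidden state of a
recurrent network. There the state is viewed in a decreasing filtration, its
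one-step backward drifts are added up, and its path is enclosed in a tube by
summing increments. A learner whose training points are deleted in random order
is a process of the same kind, and average-case stability bounds its backward
drift. The resulting tube follows one random order of deletion. We show that,
after widening by a constant factor and allowing for rare jumps, it contains
every order in which the same points could have been deleted. This is enough to
replace uniform stability in a change-of-measure argument.

There are four main results. The first is this tube for all orders
(Lemma~\ref{lem:tube}). The second is a Bernstein inequality for $\hat L-L$,
with a version for the training error (Theorem~\ref{thm:main}). The third is
optimality (Theorem~\ref{thm:sharp}). In particular, the answer to the question
above is
\[
 \min\Bigl\{1,\ \gamma\log(1/\delta)+\sqrt{(\eta+1/n)\log(1/\delta)}\Bigr\},
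\]
up to universal constants, when stability holds at sample sizes from $n/2$ to
$n$. The fourth is that some such range of sample sizes is necessary
(Proposition~\ref{prop:counter}).

Section~\ref{sec:framework} sets up the deletion process and gives the
counterexample. Section~\ref{sec:theory} states the concentration results and
lower bounds, Section~\ref{sec:apps} applies them, and
Section~\ref{sec:discussion} records what is borrowed and what remains open.
The longer proofs are in Appendix~\ref{app:proofs}.

\section{Backward Drift and Deletion Stability}
\label{sec:framework}

\subsection{The deletion process}

We describe an algorithm by a measurable function $g(s,z)\in[0,1]$. This is the
loss at the test point $z\in\Z$ after training on the finite sequence $s$. We
write $s^{-j}$ and $s^{-W}$ for $s$ with entry $j$, or the entries in $W$,
removed. The algorithm need not be symmetric. For a randomised algorithm, $g$ is
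the loss averaged over the seed.

Let $S=(Z_1,\dots,Z_n)$ be i.i.d.\ with law $P$, where $n\ge2$. The risk, the
leave-one-out estimate and the training error are
\[
 L=\int g(S,z)\,dP(z),\qquad
 \hat L=\frac1n\sum_{i=1}^n g(S^{-i},Z_i),\qquad
 \Ltr=\frac1n\sum_{i=1}^n g(S,Z_i).
\]
We also use $\bar L=n^{-1}\sum_i\int g(S^{-i},z)\,dP(z)$.

Fix $s\in\Z^n$ and $z$, and delete the entries of $s$ in uniformly random
order. Let $I_t$ be the set of surviving indices when $t$ remain, and put
$h_t=g(s_{I_t},z)$. The filtration $\F_t=\sigma(I_t,\dots,I_n)$ decreases in
$t$. The \emph{backward drift} is
\[
 \rho_t=\E[h_t\mid\F_{t+1}]-h_{t+1}.
\]
It vanishes exactly when $(h_t)$ is a reverse martingale. A bound on
$\sum_t\E|\rho_t|$ is the quasi-reverse-martingale condition of
\citet{chang2026}, the backward form of the condition of \citet{rao1969}.

\subsection{Stability profiles}

\begin{definition}[Profile]
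A \emph{profile} is a sequence $1\ge a_1\ge\dots\ge a_n\ge0$. Its mean and root
mean square are
\[
 \gamma_1=\frac1n\sum_{k=1}^na_k,\qquad
 \gamma_2=\Bigl(\frac1n\sum_{k=1}^na_k^2\Bigr)^{1/2}.
\]
\end{definition}

Fix a profile and an integer \emph{window} $1\le w\le n-1$.

\begin{assumption}[Average-case stability]
\label{ass:point}
For every $s$ of length between $n-w$ and $n$, every $z$ and every $k$, the
$k$-th largest of the \emph{effects} $|g(s,z)-g(s^{-j},z)|$ is at most $a_k$.
\end{assumption}

\begin{assumption}[Average-case model stability]
\label{ass:model}
For every $s$ of length between $n-w$ and $n$ and every $k$, the $k$-th largest
of the numbers $\sup_z|g(s,z)-g(s^{-j},z)|$ is at most $a_k$.
\end{assumption}

\begin{remark}[Scope]
Assumption~\ref{ass:model} implies Assumption~\ref{ass:point}. Both allow the
set of influential points to depend on $s$ in any way, and
Assumption~\ref{ass:point} also allows it to depend on $z$. Uniform stability
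is the constant profile. The condition of \citet{soloff2024a}, applied to the
loss throughout the window, gives $a_k=1$ for $k\le\eta n$ and $a_k=\gamma$
otherwise.
\end{remark}

\begin{proposition}[Tube for one order]
\label{prop:one}
Under Assumption~\ref{ass:point}, for $r\le\min(w,n/2)$,
\[
 \sum_{t=n-r}^{n-1}\E|\rho_t|\le2r\gamma_1,\qquad
 \E\max_{n-r\le t\le n}|h_t-h_n|\le2r\gamma_1 .
\]
\end{proposition}

\begin{proof}
Given $\F_{t+1}$, the next deleted index is uniform on $I_{t+1}$. Hence
\[
 |\rho_t|\le\E\bigl[|h_t-h_{t+1}|\bigm|\F_{t+1}\bigr]
 \le\frac{n\gamma_1}{t+1}\le2\gamma_1.
\]
Sum over $t$ and use the triangle inequality.
\end{proof}

\subsection{The exact case and a counterexample}

Let a base learner $A$ map sequences of length $m$ into a ball of radius $1/2$
in a Hilbert space. Its \emph{subbagged} version $\bar A(s)$ is the average of
$A$ over all subsequences of $s$ of length $m$. For $m=1$ this is a running
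average. The following fact is due to \citet{soloff2024a,soloff2024b}. Its short
proof is recalled in Appendix~\ref{app:examples}.

\begin{proposition}[Subbagging is an exact reverse martingale]
\label{prop:bag}
If $s$ has length $t>m$, then $t^{-1}\sum_j\bar A(s^{-j})=\bar A(s)$ and
\[
 \sum_{j=1}^t\norm{\bar A(s^{-j})-\bar A(s)}^2\le\frac{t}{4(t-1)}\cdot\frac m{t-m}.
\]
\end{proposition}

Subbagging is far from uniformly stable. If $A$ reports whether a marked point
is in its bag, deleting that point has effect $m/t$.

Uniform stability at one sample size suffices for \eqref{eq:uniform}. The
corresponding statement for average-case stability is false.

\begin{proposition}[The window is necessary]
\label{prop:counter}
For every $1\le w\le n-1$ there are a law $P$ and a symmetric algorithm that
satisfies Assumption~\ref{ass:point} with $a_k=\one\{k\le w+1\}$ and has
\[
 \P(\hat L-L=1)\ge\tfrac14\,n^{-4w-2}.
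\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:examples}.
\end{proof}

For $w=1$, at most two deletions have any effect, yet the leave-one-out
estimate is as wrong as possible with probability at least $n^{-6}/4$.

\section{Concentration Theory and Optimality}
\label{sec:theory}

\subsection{A tube for all deletion orders}

If $R$ is the set of the first $r$ deleted indices,
Proposition~\ref{prop:one} controls $r+1$ of its $2^r$ subsets. We need all of
them. A union bound over these subsets is too costly, because one influential
point falls in $R$ with probability $r/n$. Instead we join each subset to $R$
by a path that always deletes the least influential remaining point.

\begin{lemma}[Tube for all orders]
\label{lem:tube}
Let $F$ map the subsets of a finite set $J$ into a normed space. Let
$b_1\ge b_2\ge\dots\ge0$ have finite sum $B_1$, and put
$N(y)=\#\{k:b_k\ge y\}$. Suppose that, whenever $|W|<w$, the $k$-th largest of
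the numbers $\norm{F(W\cup\{j\})-F(W)}$, $j\notin W$, is at most $b_k$. Let $R$
contain each $j\in J$ independently with probability $\pi_j$, where
$\pi_j/(1-\pi_j)\le\theta$. Write
\[
 \osc_F(R)=\max_{W\subseteq R}\norm{F(W)-F(R)}.
\]
Then for every $y>0$,
\[
 \P\bigl(|R|\le w,\ \osc_F(R)\ge22\,\theta B_1+y\bigr)
 \le\theta\sum_{m\ge1}8^{1-m}N(2^{-m}y).
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tube}.
\end{proof}

For $b=a$ and $\theta\approx r/n$, the radius $22\theta B_1$ is of order
$r\gamma_1$, the summed drift bound of Proposition~\ref{prop:one}. The first
term on the right, $\theta N(y/2)$, is the price of a single large jump.

\subsection{The Bernstein inequality}

\begin{theorem}[Concentration under average-case stability]
\label{thm:main}
Let Assumption~\ref{ass:point} hold. Put $\beta=\gamma_1+1/w$ and
$V=\min(1,\hat L+\bar L)$. For $0<\delta<1$ put $u=\log(4/\delta)$. There is a
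universal constant $C$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item \emph{Exponential moment.} For $|\lambda|\le2^{-12}/\beta$,
\[
 \E\exp\bigl\{\lambda(\hat L-\bar L)-\lambda^2V/n\bigr\}
 \le2\exp\bigl(2^{18}\lambda^2\gamma_2^2\bigr).
\]
\item \emph{Two-sided bound.} With probability at least $1-\delta$,
\[
 |\hat L-L|\le C\Bigl(\sqrt{(\gamma_2^2+1/n)\,u}+\beta u\Bigr).
\]
\item \emph{Fast rate.} With probability at least $1-\delta$,
\[
 L\le2\hat L+C\bigl(\gamma_2\sqrt u+\beta u\bigr).
\]
\item \emph{Model stability.} Under Assumption~\ref{ass:model}, parts
(i)--(iii) hold with $\gamma_2$ replaced by $0$. Parts (ii) and (iii) then also
hold with $\Ltr$ in place of $\hat L$.
\end{enumerate}
\end{theorem}

\begin{proof}
The full proof is in Appendix~\ref{app:main}. It has five steps.
(1)~A ghost sample reduces the problem to the mean of a product on the Boolean
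cube. (2)~That mean is the expected number of solutions of a random system of
threshold equations. Any two solutions have a common subsample, so one of them
must move far when some of its nearly undecided points are deleted. Call such a
solution fragile. (3)~Lemma~\ref{lem:tube} and Harris's inequality bound from
below the probability that a solution is not fragile. (4)~Under
Assumption~\ref{ass:model}, one tube serves all test points. (5)~Markov's
inequality gives the tail bounds.
\end{proof}

When $w$ is proportional to $n$, the term $u/w$ is absorbed by $\sqrt{u/n}$,
since $|\hat L-L|\le1$. Part (iv) is then \eqref{eq:uniform} with the mean
$\gamma_1$ in place of the maximum $a_1$.

\subsection{Optimality}

\begin{theorem}[Sharp rates]
\label{thm:sharp}
Let $w=\lfloor n/2\rfloor$ and $0<\gamma\le1$. Consider either of the following
classes of algorithms. The stated condition is imposed for every $z$ and every
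$s$ of length between $n-w$ and $n$.
\begin{enumerate}[label=(\alph*)]
\item At most $\eta n$ effects exceed $\gamma$, where $0\le\eta\le1$. Put
$v=\eta$.
\item For every $\varepsilon>0$, at most $n(\gamma/\varepsilon)^q$ effects
exceed $\varepsilon$, where $1<q<\infty$. Put
\[
 v=\begin{cases}\gamma^q,&1<q<2,\\ \gamma^2\log(e/\gamma),&q=2,\\
 \gamma^2,&q>2.\end{cases}
\]
\end{enumerate}
Define
\[
 \Psi(u)=\min\Bigl\{1,\ \gamma u+\sqrt{(v+1/n)\,u}\Bigr\}.
\]
There are constants $C,c,\delta_0>0$, universal in case (a) and depending only
on $q$ in case (b), such that the following hold with $u=\log(4/\delta)$.
\begin{enumerate}[label=(\roman*)]
\item Every algorithm in the class satisfies
$\P(|\hat L-L|>C\Psi(u))\le\delta$ for all $P$ and all $0<\delta<1$.
\item For each $\delta\le\delta_0$, some symmetric algorithm in the class and
some $P$ satisfy $\P(|\hat L-L|\ge c\Psi(u))\ge\delta$.
\end{enumerate}
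\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}[A threshold at $q=2$]
By Markov's inequality, class (b) contains every algorithm with
$n^{-1}\sum_j|g(s,z)-g(s^{-j},z)|^q\le\gamma^q$ throughout the window. For
$q>2$, such an average bound is as good as uniform stability at every
confidence level. For $q=2$ it is as good once $\delta\le\gamma$. For $q<2$ the
class pays the extra term $\sqrt{\gamma^qu}$.
\end{remark}

\section{Applications}
\label{sec:apps}

In the first two applications $n\ge4$, the bag size satisfies $m\le n/2$, and
$w=\lfloor n/4\rfloor$. The bound in Proposition~\ref{prop:bag} is then at most
$1$ throughout the window. A $\Lambda$-Lipschitz loss with values in $[0,1]$
therefore has the profile $a_k=\min(1,\Lambda/\sqrt k)$, for which
\begin{equation}
 \gamma_1\le2\Lambda/\sqrt n,\qquad\gamma_2^2\le\Lambda^2\log(en)/n.
 \label{eq:bagprofile}
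\end{equation}

\paragraph{Application 1: Out-of-bag error.}
Suppose that predictions are averaged over all bags. The predictor trained on
$S^{-i}$ is the average over the bags that omit $i$, so $\hat L$ is the
out-of-bag error. \citet{breiman2001} reported, on empirical grounds, that
out-of-bag estimates are as accurate as a test set of size $n$.
\citet{rajanala2022} propose standard errors for them and assess coverage by
simulation.

\begin{corollary}
For any base learner with predictions in $[0,1]$, and any $[0,1]$-valued loss
that is $\Lambda$-Lipschitz in the prediction, with probability at least
$1-\delta$,
\[
 |\hat L-L|\le C(1+\Lambda)\,\frac{u+\sqrt{u\log n}}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:bag} to the prediction at each test point. Then use
\eqref{eq:bagprofile} in Theorem~\ref{thm:main}(ii).
\end{proof}

The corollary covers random forests grown on half-samples, in the limit of many
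trees, under the absolute, hinge, quantile or margin loss. Nothing is assumed
about the trees or the dimension.

\paragraph{Application 2: Generalisation of averaged parameters.}
Now suppose that parameter vectors are averaged instead of predictions.

\begin{corollary}
Let the base learner take values in a Hilbert ball of radius $1/2$. Let the
$[0,1]$-valued loss be $\Lambda$-Lipschitz in the parameter for every $z$. Then
with probability at least $1-\delta$,
\[
 |\Ltr-L|\le C\,\frac{\Lambda u+\sqrt u}{\sqrt n}.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:bag} gives Assumption~\ref{ass:model}. Use
\eqref{eq:bagprofile} in Theorem~\ref{thm:main}(iv).
\end{proof}

The loss need not be convex or smooth, and the base learner may overfit its bag
completely.

\paragraph{Application 3: Local rules.}
Let $k\le n/4$, and let the prediction be a fixed function of the query and its
$k$ nearest labelled neighbours, with ties broken by index. At most $k$
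deletions have any effect, so $\gamma_1=\gamma_2^2=k/n$. Theorem~\ref{thm:main}
gives a deviation $C\sqrt{ku/n}$ in any metric space. This is the scale of the
variance bound of \citet{rogers1978}. Thus local rules and uniformly stable
rules are the two extreme profiles of one inequality.

\section{Discussion}
\label{sec:discussion}

\citet{chang2026} takes a backward view of a hidden state and
encloses its path in a tube by summing one-step defects.
Proposition~\ref{prop:one} is the direct translation, and no theorem of that
paper is invoked. The tube used in our proof is that of Lemma~\ref{lem:tube}. It lets a
drift bound for a \emph{random} deletion control deletions chosen by an
adversary from within a random set.

Several other ingredients are not new. Ghost samples are classical. As we
recall it, the proof of \citet{nguyen2026} also passes to the cube by a
two-copy argument and counts fixed points of a random threshold map. We claim
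no credit for either device. The lower bound for the term $\gamma u$ is a
variant of the many-feature construction of \citet{dewasurendra2026}. The
counterexample uses the Gilbert--Varshamov construction of codes. Averaged
notions close to Assumption~\ref{ass:model} appear in \citet{lei2020}, with
bounds in expectation, and in \citet{varma2021}, for graph algorithms.

Three questions remain.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item \emph{The second-moment class.} The factor $\log(e/\gamma)$ is necessary
in class (b) with $q=2$. We do not know whether it is needed under the stronger
condition that the mean squared effect is at most $\gamma^2$. This matters only
for $\delta>\gamma$.
\item \emph{Bagging itself.} Our lower bounds concern stability classes. Bagged
predictors have more structure and may have lighter tails.
\item \emph{Constants.} We have not optimised them, and they are too large for
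numerical confidence intervals.
\end{enumerate}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Propositions~\ref{prop:bag} and~\ref{prop:counter}}
\label{app:examples}

\paragraph{Proof of Proposition~\ref{prop:bag}.}
Centre the ball at $0$. Let $T$ be a uniform $m$-subset of $[t]$. Put
$\pi=(t-m)/t$ and $\xi_j=\one\{j\notin T\}-\pi$. Then
\[
 \bar A(s^{-j})-\bar A(s)=\pi^{-1}\E[\xi_jA(s_T)].
\]
The first claim follows from $\sum_j\xi_j=0$. The covariance matrix of
$(\xi_j)$ has largest eigenvalue $\pi(1-\pi)t/(t-1)$. Working in an orthonormal
basis, we get
\[
 \sum_j\norm{\E[\xi_jA(s_T)]}^2\le\frac{\pi(1-\pi)t}{t-1}\,\E\norm{A(s_T)}^2
 \le\frac{\pi(1-\pi)t}{4(t-1)}.
\]
Divide by $\pi^2$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:counter}.}
Choose $d$ with $n^{4w+2}<2^d\le2n^{4w+2}$. Pick $n^2$ vectors in
$\mathbb F_2^d$ one at a time, each different from every sum of at most $2w+1$
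earlier ones. There are at most $(n^2)^{2w+1}$ such sums, so this is possible.
Let $\Z$ be the resulting set and let $P$ be uniform on it. No nonempty subset
of $\Z$ with at most $2w+2$ elements sums to zero.

Let $\wt(\xi)$ be the least size of a subset of $\Z$ with sum $\xi$, or
$\infty$ if there is none. Adding an element of $\Z$ changes a finite weight by
at most one. The entries of $S$ are distinct with probability at least $1/2$.
Hence, for some $b$, the event
\[
 E=\Bigl\{Z_1,\dots,Z_n\text{ are distinct and }\sum_iZ_i=b\Bigr\}
\]
has probability at least $2^{-d-1}\ge n^{-4w-2}/4$. With $|s|$ the length of
$s$, define
\[
 g(s,z)=\one\Bigl\{s\text{ has distinct entries and }
 \wt\Bigl(b+z+\sum_js_j\Bigr)\le n-1-|s|\Bigr\}.
\]
Then $L=0$ always, and $\hat L=1$ on $E$.

To check stability, let $n-w\le|s|\le n$. Put $k=n-1-|s|\le w-1$ and
$\xi=b+z+\sum_js_j$. There are three cases.

If $s$ has a repeated entry, then $g(s,z)=0$, and at most two deletions make
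the entries distinct. If the entries are distinct and $\wt(\xi)\le k$, then $g$
equals $1$ before and after every deletion.

Finally, let the entries be distinct and $\wt(\xi)>k$. Deleting $j$ has an
effect only if $\wt(\xi+s_j)\le k+1$. If such a $j$ exists, fix a smallest set
$H\subseteq\Z$ with sum $\xi$. Then $k+1\le|H|\le k+2$. Every such $j$ has
$s_j\in H$. Otherwise $H\cup\{s_j\}$ and a set of size at most $k+1$ would be
different sets with the same sum. Their symmetric difference would be a
nonempty zero-sum set of size at most $2k+4\le2w+2$. So at most $|H|\le w+1$
deletions have an effect. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:tube}}
\label{app:tube}

For each $W\subseteq J$, order the elements $j\notin W$ by decreasing value of
$\norm{F(W\cup\{j\})-F(W)}$, breaking ties in a fixed way. Let $\rk_W(j)$ be
the position of $j$ in this order. For $1\le m\le|R|$ put
\[
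 \kappa_m=\min_{M\subseteq R,\ |M|=m}\ \max_{j\in M}\ \rk_{R\setminus M}(j),
\]
and put $\kappa_m=\infty$ for $m>|R|$.

\paragraph{Step 1: A path from each subset.}
Suppose $|R|\le w$, and let $W\subseteq R$ have $|R\setminus W|=m\ge1$. Some
$j\in R\setminus W$ has $\rk_W(j)\ge\kappa_m$. Since $|W|<w$, adding this $j$
to $W$ moves $F$ by at most $b_{\kappa_m}$. Repeating until $R$ is reached
gives
\begin{equation}
 \osc_F(R)\le\sum_{m=1}^{|R|}b_{\kappa_m}.
 \label{eq:path}
\end{equation}

\paragraph{Step 2: Small ranks are unlikely.}
If $\kappa_m\le k$, then $R=W\cup M$ for some $W$ and some set $M$ consisting
of $m$ of the first $k$ elements in the order attached to $W$. For each $W$
there are at most $k^m/m!$ such sets $M$. Each satisfies
$\P(R=W\cup M)\le\theta^m\,\P(R=W)$. Summing over $W$ and $M$,
\begin{equation}
 \P(\kappa_m\le k)\le(\theta k)^m/m!.
 \label{eq:rank}
\end{equation}

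\paragraph{Step 3: Drift and jumps.}
Call $m$ \emph{regular} if $\kappa_m\ge m/(8e\theta)$. Since $(b_k)$ is
nonincreasing, the regular terms in \eqref{eq:path} add up to at most
\[
 \sum_{m\ge1}b_{\lceil m/(8e\theta)\rceil}
 \le\int_0^\infty b_{\lceil x/(8e\theta)\rceil}\,dx=8e\theta B_1\le22\theta B_1.
\]
On the event in the lemma, the other terms therefore add up to at least $y$.
So some irregular $m$ has $b_{\kappa_m}\ge2^{-m}y$. For this $m$,
\[
 \kappa_m\le k_m:=\bigl\lfloor\min\{N(2^{-m}y),\ m/(8e\theta)\}\bigr\rfloor .
\]
By \eqref{eq:rank} and the inequality $m^{m-1}/m!\le e^{m-1}$,
\[
 \P(\kappa_m\le k_m)\le\theta N(2^{-m}y)\,\frac{(m/8e)^{m-1}}{m!}
 \le\theta\,8^{1-m}N(2^{-m}y).
\]
Sum over $m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We prove (i) for $\lambda>0$. For $\lambda<0$, change the sign of every $f_i$
below. Put $\nu=\lambda/n$. Define $b_{2k-1}=b_{2k}=2a_k$ for $k\le n$, and
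$b_k=0$ for $k>2n$. Then
\[
 B_1=\sum_kb_k=4n\gamma_1,\qquad B_2:=\sum_kb_k^2=8n\gamma_2^2.
\]
The restriction on $\lambda$ gives
\begin{equation}
 \nu B_1\le2^{-10},\qquad n\nu\le2^{-12}w,\qquad\nu\le2^{-12}.
 \label{eq:small}
\end{equation}

\paragraph{Step 1: Reduction to the cube.}
Let $Z_i^+,Z_i^-$, $i\le n$, be i.i.d.\ with law $P$. For $x\in\{\pm1\}^n$ put
$S_x=(Z_i^{x_i})_{i\le n}$. For $W\subseteq[n]\setminus\{i\}$ define
\[
 f_i(x,W)=g\bigl(S_x^{-(W\cup\{i\})},Z_i^+\bigr)
         -g\bigl(S_x^{-(W\cup\{i\})},Z_i^-\bigr)\in[-1,1],
\]
and write $f_i(x)=f_i(x,\emptyset)$. The value $f_i(x,W)$ does not depend on
the coordinates of $x$ in $W\cup\{i\}$.

If $|W|<w$, the training sequence here has length at least $n-w$. At each of
the two test points, at most $k-1$ further deletions have effect above $a_k$.
So at most $2k-2$ of them change $f_i(x,W)$ by more than $2a_k$. Hence
$W\mapsto f_i(x,W)$ satisfies the hypothesis of Lemma~\ref{lem:tube} with the
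sequence $(b_k)$.

We shall show that, for every value of the $2n$ points,
\begin{equation}
 2^{-n}\sum_x\prod_{i=1}^n\bigl(1+\nu x_if_i(x)\bigr)
 \le2\exp\bigl(2^{18}\lambda^2\gamma_2^2\bigr).
 \label{eq:cube}
\end{equation}
To see that this gives (i), let $x$ be uniform and independent of the points.
Then $S:=S_x$ and $S_{-x}$ are independent samples from $P$. Put
\[
 y_i=x_if_i(x)=g(S^{-i},Z_i^{x_i})-g(S^{-i},Z_i^{-x_i}).
\]
We have $\E[\sum_iy_i\mid S]=n(\hat L-\bar L)$. Since
$(p-p')^2\le\min(1,p+p')$ on $[0,1]^2$, we also have
$\E[\sum_iy_i^2\mid S]\le nV$. Now $1+y\ge e^{y-y^2}$ for $|y|\le1/2$, so
Jensen's inequality gives
\[
 \exp\bigl\{\lambda(\hat L-\bar L)-\lambda^2V/n\bigr\}
 \le\E\Bigl[\prod_i(1+\nu y_i)\Bigm|S\Bigr].
\]
Taking expectations and using \eqref{eq:cube} proves (i). From now on the $2n$
points are fixed.

\paragraph{Step 2: At most one solution is not fragile.}
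Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. Define the
\emph{slacks}
\[
 \sigma_j(x)=x_j\bigl(\nu f_j(x)-U_j\bigr).
\]
Call $x$ a \emph{solution} if all its slacks are positive. Then
\begin{equation}
 \P(x\text{ is a solution})=2^{-n}\prod_j\bigl(1+\nu x_jf_j(x)\bigr).
 \label{eq: sol}
\end{equation}
Let $\P_x$ denote probability conditional on this event. Under $\P_x$ the
slacks of $x$ are independent, and $\sigma_j(x)$ is uniform on
$(0,1+\nu x_jf_j(x)]$.

Let $E_i(x)$ be the event that some $W\subseteq[n]\setminus\{i\}$ satisfies
\begin{equation}
 \max_{j\in W\cup\{i\}}\sigma_j(x)\le2\nu\,|f_i(x)-f_i(x,W)|.
 \label{eq:fragile}
\end{equation}
Call a solution $x$ \emph{fragile} if $E_i(x)$ holds for some $i$.

Suppose that $x\ne x'$ are both solutions, and let $H$ be the set of
coordinates where they differ. For $j\in H$,
\[
 \sigma_j(x)+\sigma_j(x')=\nu x_j\bigl(f_j(x)-f_j(x')\bigr).
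\]
Let $i\in H$ maximise this sum. Call the maximum $\sigma^*$, and put
$W=H\setminus\{i\}$. Since $f_i(x,W)=f_i(x',W)$,
\[
 \sigma^*\le\nu|f_i(x)-f_i(x,W)|+\nu|f_i(x')-f_i(x',W)|.
\]
One of the two terms is at least $\sigma^*/2$. Every slack of $x$ and of $x'$
on $H$ is at most $\sigma^*$. So one of the two solutions is fragile.

The events $\{x\text{ is a solution and is not fragile}\}$ are therefore
disjoint. By \eqref{eq: sol}, the bound \eqref{eq:cube} follows once we show,
for each $x$, that
\begin{equation}
 \P_x(x\text{ is not fragile})\ge\tfrac12\exp\bigl(-2^{18}\lambda^2\gamma_2^2\bigr).
 \label{eq:goal}
\end{equation}

\paragraph{Step 3: The probability of fragility.}
Fix $x$, and write $\sigma_j$ and $E_i$ for $\sigma_j(x)$ and $E_i(x)$. Let
$\tau$ range over $\{4\nu2^{-l}:l\ge0\}$, and put
$R_\tau=\{j:\sigma_j\le\tau\}$. Under $\P_x$, indices enter $R_\tau$
independently. By \eqref{eq:small}, both the probability and the odds of entry
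are at most $2\tau$.

Suppose that $E_i$ holds with witness $W$. The right side of
\eqref{eq:fragile} lies in $(0,4\nu]$, hence in $(\tau/2,\tau]$ for one $\tau$.
For this $\tau$,
\begin{equation}
 W\cup\{i\}\subseteq R_\tau,\qquad|f_i(x)-f_i(x,W)|>\tau/(4\nu).
 \label{eq:scale}
\end{equation}
In particular, $\sigma_i\le\tau$ and
$\osc_{f_i(x,\cdot)}(R_\tau\setminus\{i\})>\tau/(8\nu)$. These two events are
independent.

Apply Lemma~\ref{lem:tube} with $\theta=2\tau$ and $y=\tau/(16\nu)$. By
\eqref{eq:small}, $22\theta B_1\le\tau/(16\nu)$. Writing
\[
 Q_\tau=2\tau\sum_{m\ge1}8^{1-m}N\Bigl(\frac{2^{-m}\tau}{16\nu}\Bigr),
\]
we obtain
\[
 \P_x(E_i)\le\sum_\tau2\tau Q_\tau
 +8\nu\,\P_x\bigl(|R_{4\nu}\setminus\{i\}|>w\bigr).
\]
The first sum is where the second moment of the profile appears:
\[
 \sum_\tau2\tau Q_\tau
 =4\sum_{m\ge1}8^{1-m}\sum_k\ \sum_{\tau\le16\nu2^mb_k}\tau^2
 \le4\cdot\tfrac43\cdot256\,\nu^2B_2\sum_{m\ge1}8^{1-m}4^m
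 \le2^{14}\nu^2B_2.
\]
For the second term, \eqref{eq:small} gives $8n\nu\le2^{-9}w$, and so
\[
 \P_x(|R_{4\nu}|>w)\le\frac{(8n\nu)^{w+1}}{(w+1)!}\le2^{-w}.
\]
Summing over $i$,
\[
 \sum_i\P_x(E_i)\le2^{14}n\nu^2B_2+2^{-9}w2^{-w}
 \le2^{17}\lambda^2\gamma_2^2+2^{-10}.
\]

The right side of \eqref{eq:fragile} does not involve the slacks. Each
complement $E_i^c$ is therefore increasing in the independent variables
$\sigma_1,\dots,\sigma_n$. Harris's inequality \citep{harris1960} states that
increasing events in a product of probability measures on the line satisfy
$\P(\bigcap_iA_i)\ge\prod_i\P(A_i)$. Moreover
$\P_x(E_i)\le\P_x(\sigma_i\le4\nu)\le1/2$, and $1-y\ge e^{-2y}$ on $[0,1/2]$.
Thus
\[
 \P_x\Bigl(\bigcap_iE_i^c\Bigr)\ge\exp\bigl(-2^{18}\lambda^2\gamma_2^2-2^{-9}\bigr).
\]
This proves \eqref{eq:goal}, and hence (i).

\paragraph{Step 4: Model stability.}
Under Assumption~\ref{ass:model}, let $F(W)=2g(S_x^{-W},\cdot)$ for
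$W\subseteq[n]$, with the supremum norm. Since $2a_k\le b_k$,
Lemma~\ref{lem:tube} applies to $F$. Also
\[
 |f_i(x)-f_i(x,W)|\le\norm{F(\{i\})-F(W\cup\{i\})}.
\]
By \eqref{eq:scale}, fragility implies $\osc_F(R_\tau)>\tau/(8\nu)$ for some
$\tau$. This event does not involve $i$. Using Markov's inequality for
$|R_{4\nu}|$, we get
\[
 \P_x(x\text{ is fragile})\le\sum_\tau Q_\tau+\P_x(|R_{4\nu}|>w)
 \le64\nu B_1\sum_{m\ge1}8^{1-m}2^m+2^{-9}\le\tfrac12 .
\]
So \eqref{eq:goal}, and hence (i), holds with $\gamma_2$ replaced by $0$.

\paragraph{Step 5: Tail bounds.}
Put $\lambda_0=2^{-12}/\beta$ and fix $0<\lambda\le\lambda_0$. Apply Markov's
inequality to (i) at $\lambda$ and at $-\lambda$. With probability at least
$1-\delta$,
\[
 |\hat L-\bar L|\le\lambda V/n+2^{18}\lambda\gamma_2^2+u/\lambda .
\]
For (ii), use $V\le1$ and take
$\lambda=\min\{\lambda_0,\sqrt{u/(\gamma_2^2+1/n)}\}$. For (iii), use
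$V\le\hat L+\bar L$ and $\lambda/n\le1/3$, and take
$\lambda=\min\{\lambda_0,\sqrt u/\gamma_2\}$. In both cases we may replace
$\bar L$ by $L$, because $|L-\bar L|\le\gamma_1$. Under
Assumption~\ref{ass:model} we also have $|\Ltr-\hat L|\le\gamma_1$, which
completes (iv). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Write $D=\hat L-L$, so that $|D|\le1$.

\paragraph{Upper bound.}
We apply Theorem~\ref{thm:main}(ii), using $1/w\le3/n$, $u\ge1$ and
$\min(1,y)\le\sqrt y$. In case (a) there is a profile with
$\gamma_1\le\gamma+\eta$ and $\gamma_2^2\le\gamma^2+\eta$, which gives (i). In
case (b) we may take $a_k=\min\{1,\gamma(n/k)^{1/q}\}$. Then
\[
 \gamma_1\le\frac{q\gamma}{q-1},\qquad
 \gamma_2^2\le\int_0^1\min(1,\gamma^2x^{-2/q})\,dx\le C_qv,
\]
which again gives (i).

\paragraph{Reduction to moments.}
We shall show that, for each integer $p\ge1$, some symmetric algorithm in the
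class and some $P$ satisfy
\begin{equation}
 \norm D_p\ge c_1\Psi(p),
 \label{eq:moment}
\end{equation}
with $c_1>0$ universal.

This implies (ii). Since $\Psi(py)\le y\Psi(p)$ for $y\ge1$, part (i) gives
$\P(|D|>Cy\Psi(p))\le4e^{-py}$. Integrating yields $\norm D_{2p}\le5C\Psi(p)$.
The Paley--Zygmund inequality, applied to $|D|^p$, then gives
\[
 \P\bigl(|D|\ge c_1\Psi(p)/2\bigr)\ge\tfrac14\Bigl(\frac{c_1}{5C}\Bigr)^{2p}
 \ge e^{-Kp}
\]
for a constant $K\ge1$. For $\delta\le e^{-K}$, take
$p=\lfloor\log(1/\delta)/K\rfloor$. Then $u\le4Kp$, so
$\Psi(u)\le4K\Psi(p)$, and (ii) follows.

To prove \eqref{eq:moment}, it suffices to attain each of
$\min(1,\sqrt{p/n})$, $\min(1,\gamma p)$ and $\min(1,\sqrt{vp})$ up to a
constant, by separate constructions.

We use one fact about independent uniform signs $\chi_{l,r}$. If every
$m_l\ge p$, then
\begin{equation}
 \Bigl\|\sum_l\alpha_l\sum_{r=1}^{m_l}\chi_{l,r}\Bigr\|_p
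 \ge\frac14\Bigl(p\sum_l\alpha_l^2m_l\Bigr)^{1/2}.
 \label{eq:rad}
\end{equation}
Indeed, form $p$ i.i.d.\ sums $Y_1,\dots,Y_p$, each using
$\lfloor m_l/p\rfloor$ signs from each group $l$. Discarding the remaining
signs can only lower the norm. Khintchine's inequality gives
\[
 \E|Y_1|\ge\norm{Y_1}_2/\sqrt2\ge\tfrac12\Bigl(\sum_l\alpha_l^2m_l/p\Bigr)^{1/2}.
\]
By symmetry and Jensen's inequality,
$\|\sum_jY_j\|_p\ge\E|Y_1|\,\|\sum_{j\le p}\epsilon_j\|_p$ for independent
uniform signs $\epsilon_j$. The last norm is at least $p/2$.

\paragraph{The term $\sqrt{p/n}$.}
Take $g(s,z)=z$, with $Z$ uniform on $\{0,1\}$. Apply \eqref{eq:rad} with
$\min(p,n)$ in place of $p$. This attains the first term. It also proves
\eqref{eq:moment} when $p>n/100$, so we now assume $p\le n/100$.

\paragraph{The term $\gamma p$.}
Let $\xi$ be $\mathrm{Bin}(n,1/2)$. Put $k_0=\lceil2n/3\rceil$,
$\pi=\P(\xi\ge k_0)\le1/2$ and $M=\lceil1/\pi\rceil$. Let
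$Z=(Z^1,\dots,Z^M)$ be uniform on $\{\pm1\}^M$. With $T_r(s)=\sum_js_j^r$,
define
\[
 \phi_r(s)=\min\Bigl\{1,\ \frac\gamma{12}
 \Bigl(T_r(s)-\max_{r'\ne r}T_{r'}(s)\Bigr)_+\Bigr\},\qquad
 g(s,z)=\frac12+\frac12\sum_r\phi_r(s)z^r .
\]
At most one $\phi_r(s)$ is nonzero, and a deletion changes each by at most
$\gamma/6$. So $g\in[0,1]$, every effect is at most $\gamma/6$, and $L=1/2$.

Consider the event that one feature $r$ equals $+1$ at least $k_0+6p$ times in
$S$, while every other feature does so fewer than $k_0$ times. The ratio
$\P(\xi=k+1)/\P(\xi=k)=(n-k)/(k+1)$ is at most $1/2$ for $k\ge k_0$. It is at
least $1/3$ for $k+1\le3n/4$. Since $k_0+6p\le3n/4$, the event has probability
at least
\[
 M\cdot\frac{3^{-6p}\pi}2\cdot(1-\pi)^{M-1}\ge3^{-6p}/8 .
\]
On this event, $\phi_r(S)\ge\min(1,\gamma p)\ge\gamma$ and $T_r(S)\ge n/3$.
Feature $r$ also remains the unique leader after any one deletion. Hence
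\[
 D=\frac1{2n}\sum_i\phi_r(S^{-i})Z_i^r
 \ge\frac12\Bigl(\frac{\phi_r(S)}3-\frac\gamma6\Bigr)
 \ge\frac{\min(1,\gamma p)}{12}.
\]
This attains the second term.

\paragraph{The term $\sqrt{vp}$.}
Let $\mathcal I$ be a finite set of positive integers. For $l\in\mathcal I$,
let $k_l$ be an integer with $1\le k_l\le n/p$, and put
$m_l=\lceil2n/k_l\rceil$. Then $p\le m_l\le3n/k_l$. Let
$Z=(X^l,Y^l)_{l\in\mathcal I}$ have independent components, with $X^l$ uniform
on $[m_l]$ and $Y^l$ a uniform sign. For a training sequence $s$ with entries
$(x_j^l,y_j^l)_l$ and a test point $z=(x^l,y^l)_l$, put
$J_l=\{j:x_j^l=x^l\}$ and
\[
 g(s,z)=\frac12+\frac12\sum_{l\in\mathcal I}2^{-l}\,\one\{|J_l|<k_l\}\;
 y^l\prod_{j\in J_l}y_j^l .
\]
Again $g\in[0,1]$ and $L=1/2$. The term with index $l$ is changed by at most
$k_l$ deletions, and it moves $g$ by at most $2^{-l}$. So the number of effects
above $\varepsilon$ is at most
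\begin{equation}
 \sum_{l\in\mathcal I:\ 2^l<2/\varepsilon}k_l .
 \label{eq:count}
\end{equation}

Let $n_{l,r}$ be the number of sample points with $X^l=r$, and let
$\chi_{l,r}$ be the product of their signs $Y^l$. For an empty cell, let
$\chi_{l,r}$ be a fresh uniform sign. The $\chi_{l,r}$ are independent uniform
signs, independent of the counts, and
\[
 D=\frac1{2n}\sum_l2^{-l}\sum_{r=1}^{m_l}n_{l,r}\one\{n_{l,r}\le k_l\}\chi_{l,r}.
\]
By Markov's inequality,
\[
 \E\bigl[n_{l,r}\one\{n_{l,r}\le k_l\}\bigr]
 =\frac n{m_l}\,\P\bigl(\mathrm{Bin}(n-1,1/m_l)<k_l\bigr)\ge\frac n{2m_l}.
\]
Condition on the signs, and apply Jensen's inequality and \eqref{eq:rad}. This
gives
\begin{equation}
 \norm D_p\ge\frac1{16\sqrt3}\Bigl(p\sum_{l\in\mathcal I}4^{-l}k_l/n\Bigr)^{1/2}.
 \label{eq:parity}
\end{equation}

It remains to choose $\mathcal I$ and the $k_l$. We may assume $nv\ge1$, since
otherwise $\sqrt{vp}\le\sqrt{p/n}$. In case (b) with $q>2$, we have
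$\sqrt{vp}\le\gamma p$, so nothing is needed.

In case (a), and in case (b) with $q<2$, take $\mathcal I=\{1\}$ and
$k_1=\lfloor n\min(v,1/p)\rfloor$. At most $nv$ deletions have any effect, so
the algorithm is in the class. Then \eqref{eq:parity} attains the third term.

In case (b) with $q=2$, put $\Gamma=\log(e/\gamma)$. We may assume that
$p\le\Gamma$ and that $\gamma$ is below a small universal constant. Otherwise
$\sqrt{vp}$ is at most a constant times $\gamma p$. Take
\[
 \mathcal I=\bigl\{l:\ 6\Gamma\le4^l\le6/(\gamma^2\Gamma)\bigr\},\qquad
 k_l=\lfloor n\gamma^24^l/6\rfloor .
\]
Then $1\le k_l\le n/p$, and the sum \eqref{eq:count} is at most
$n\gamma^2/\varepsilon^2$. So the algorithm is in the class. For small $\gamma$
we have $|\mathcal I|\ge\log_2(1/(\gamma\Gamma))-1\ge\Gamma$. Also
$4^{-l}k_l/n\ge\gamma^2/12$ for every $l\in\mathcal I$. Hence
\eqref{eq:parity} gives $\norm D_p\ge\sqrt{vp}/96$. This proves
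\eqref{eq:moment}. \hfill$\square$

\begin{thebibliography}{99}
\small

\bibitem[Abou-Moustafa and Szepesv\'ari(2019)]{abou2019}
Abou-Moustafa, K. and Szepesv\'ari, C. (2019). An exponential Efron--Stein
inequality for $L_q$ stable learning rules. \emph{ALT}. arXiv:1903.05457.

\bibitem[Bayle et~al.(2020)]{bayle2020}
Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation
confidence intervals for test error. \emph{NeurIPS}.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
Bousquet, O. and Elisseeff, A. (2002). Stability and generalization.
\emph{J. Mach. Learn. Res.} 2, 499--526.

\bibitem[Bousquet et~al.(2020)]{bousquet2020}
Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for
uniformly stable algorithms. \emph{COLT}.

\bibitem[Breiman(2001)]{breiman2001}
Breiman, L. (2001). Random forests. \emph{Machine Learning} 45, 5--32.

\bibitem[Chang(2026)]{chang2026}
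Chang, Y.-c.~I. (2026). Backward coherence and hidden-state stability in
recurrent neural networks: a quasi-reverse-martingale theory. arXiv:2606.08934.

\bibitem[Devroye and Wagner(1979)]{devroye1979}
Devroye, L. and Wagner, T.~J. (1979). Distribution-free inequalities for the
deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25,
202--207.

\bibitem[Dewasurendra(2026)]{dewasurendra2026}
Dewasurendra, P. (2026). The sharp tail of uniform stability. arXiv:2608.24098.

\bibitem[Feldman and Vondr\'ak(2019)]{feldman2019}
Feldman, V. and Vondr\'ak, J. (2019). High probability generalization bounds
for uniformly stable algorithms with nearly optimal rate. \emph{COLT}.

\bibitem[Harris(1960)]{harris1960}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain
percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

\bibitem[Kale et~al.(2011)]{kale2011}
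Kale, S., Kumar, R. and Vassilvitskii, S. (2011). Cross-validation and
mean-square stability. \emph{Innovations in Computer Science}.

\bibitem[Kutin and Niyogi(2002)]{kutin2002}
Kutin, S. and Niyogi, P. (2002). Almost-everywhere algorithmic stability and
generalization error. \emph{UAI}.

\bibitem[Lei and Ying(2020)]{lei2020}
Lei, Y. and Ying, Y. (2020). Fine-grained analysis of stability and
generalization for stochastic gradient descent. \emph{ICML}.

\bibitem[Nguyen-Cung and Nguyen(2026)]{nguyen2026}
Nguyen-Cung and Nguyen (2026). Preprint on logarithm-free moment and
generalization bounds for uniformly stable algorithms, discussed in
Dewasurendra (2026).

\bibitem[Rajanala et~al.(2022)]{rajanala2022}
Rajanala, S., Bates, S., Hastie, T. and Tibshirani, R. (2022). Confidence
intervals for the generalisation error of random forests. arXiv:2201.11210.

\bibitem[Rao(1969)]{rao1969}
Rao, K.~M. (1969). Quasi-martingales. \emph{Math. Scand.} 24, 79--92.

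\bibitem[Rogers and Wagner(1978)]{rogers1978}
Rogers, W.~H. and Wagner, T.~J. (1978). A finite sample distribution-free
performance bound for local discrimination rules. \emph{Ann. Statist.} 6,
506--514.

\bibitem[Soloff et~al.(2024a)]{soloff2024a}
Soloff, J.~A., Barber, R.~F. and Willett, R. (2024a). Bagging provides
assumption-free stability. \emph{J. Mach. Learn. Res.} 25. arXiv:2301.12600.

\bibitem[Soloff et~al.(2024b)]{soloff2024b}
Soloff, J.~A., Barber, R.~F. and Willett, R. (2024b). Stability via resampling:
statistical problems beyond the real line. Preprint.

\bibitem[Varma and Yoshida(2021)]{varma2021}
Varma, N. and Yoshida, Y. (2021). Average sensitivity of graph algorithms.
\emph{SODA}.

\bibitem[Yuan and Li(2023)]{yuan2023}
Yuan, X.-T. and Li, P. (2023). Exponential generalization bounds with
near-optimal rates for $L_q$-stable algorithms. \emph{ICLR}.

\end{thebibliography}

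\end{document}
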